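\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[The Oblivious One-bit Johnson-Lindenstrauss Lemma]{Phase Transitions in the Oblivious One-bit Johnson-Lindenstrauss Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
About $\ln n/\delta^2$ random hyperplanes embed $n$ points of $\mathbb S^{N-1}$ in the Hamming cube with additive error $\delta$. We ask how many bits can be saved by an arbitrary oblivious map, that is, a random map chosen without seeing the points. For small $\delta$, for $n$ at least a large power of $1/\delta$, and for $N$ at least a large multiple of $\ln n/\delta$, we prove that the optimal number of bits is, to leading order,
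\[
m_*=\max\Big\{\Big(1-\frac4{\pi^2}\Big)\frac{\ln n}{\delta^2},\ \Big(\frac{\delta^2}{\ln n}+\frac4{\pi^2N}\Big)^{-1}\Big\}.
\]
As the number of bits crosses $m_*$, the best worst-case probability of success passes from nearly zero to nearly one. In particular, independent hyperplanes have the optimal constant when $N\gg\ln n/\delta^2$. The restriction on $N$ has the right order: when $N$ is at most a small multiple of $\ln n/\delta$, we construct a nonlinear oblivious map that needs only $0.15\ln n/\delta^2$ bits.
\end{abstract}
\maketitle

\section{Introduction}

Short binary codes are a standard tool for storing and comparing high dimensional data. The basic construction follows the Johnson-Lindenstrauss Lemma \cite{JL}, but keeps only the sign of each random projection \cite{Ch}. The Hamming distance between two codes then estimates the geodesic distance between the points. The map is \emph{oblivious}: it is drawn before the data are known.

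Bah, Kagy and Smith \cite{BKS} examined the constant in this construction. The union bound in their Theorem 5.1, whose proof applies to every set of $n$ points, gives a $\delta$-RIP with probability $1-p$ when
\[
m\ge\frac{\ln(n^2/p)}{2\delta^2}.
\]
To leading order this is $m_0=\ln n/\delta^2$. They also study a phase transition at this value, for this particular map and for orthogonal points. This leaves open whether a different map can do better.

For general oblivious maps, the closest result we know is due to Yi, Caramanis and Price \cite{YCP}. They prove that $m\ge c\,m_0$ is necessary in high dimension, with an unspecified constant $c$ and for any way of decoding distances. Related bounds of the right order are in \cite{AK,DS}. Sharp constants are known for oblivious \emph{linear} maps into Euclidean space \cite{BGK} and for particular one-bit estimators \cite{Sm}.

We find the sharp constant over all oblivious maps into the Hamming cube, together with its dependence on the dimension $N$. For $\delta\to0$ and $\ln n/\ln(1/\delta)\to\infty$, the results are as follows.
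\[
\begin{array}{l|l}
\text{dimension}&\text{optimal value of }m/m_0\\ \hline
N\gg m_0&1+o(1)\\
N\ge(1-4/\pi^2)m_0&(1+4m_0/(\pi^2N))^{-1}+o(1)\\
\ln n/\delta\ll N\le(1-4/\pi^2)m_0&1-4/\pi^2+o(1)=0.594\ldots\\
N\ll\ln n/\delta&\text{at most }0.15+o(1)
\end{array}
\]
So in high dimension the constant proved in \cite{BKS} cannot be improved by any oblivious map. The smaller value $\ln n/(2\delta^2)$ quoted in the abstract of \cite{BKS} is out of reach for such maps throughout the first three lines. For $N$ near $\ln n/\delta$, no argument valid for arbitrary decoders can give even the order of our lower bound, because a $\delta$-net describes a point with $O(N\ln(1/\delta))$ bits. We do not determine the optimal value in the last line, and we make no claim about maps that depend on the data.

The lower bound has two parts. An accurate map must be close to a hyperplane map. This gives enough smoothness to produce a pair of points with a large error, at exactly the cost in probability that a Gaussian tail predicts. The same calculation shows that a small deviation from hyperplanes can begin to matter at $N\approx\ln n/\delta$, and our construction confirms that it does.

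Tools are collected in \S\ref{s:back}. The upper bound is proved in \S\ref{s:frame}, the closeness to hyperplanes in \S\ref{s:rigid}, and the lower bound in \S\ref{s:lower}. The nonlinear map is in \S\ref{s:low}.

\section{Background}\label{s:back}

The letter $C$ denotes an absolute constant that may change from line to line. Subscripts show any further dependence. Throughout, $\kappa=2/\pi$ and $\hat x=x/|x|$.

\subsection*{The Restricted Isometry Property}
We write the Hamming cube as $\mathbb H_m=\{-1,1\}^m$ and put $K(\rho)=\kappa\arcsin\rho$. The normalized metrics are
\[
d_{\mathbb H_m}(a,b)=\tfrac12(1-a\cdot b/m),\qquad d_{geo}(x,y)=\tfrac12(1-K(x\cdot y)).
\]
A map $F$ is a $\delta$-RIP on $\mathbf X\subset\mathbb S^{N-1}$ if it changes each distance by at most $\delta$. Equivalently,
\[
|F(x)\cdot F(y)-mK(x\cdot y)|\le2\delta m\qquad(x,y\in\mathbf X).
\]
An \emph{oblivious map} is a jointly measurable random map $\mathbb S^{N-1}\to\mathbb H_m$. Its law may depend on $n,\delta,N,m$, but not on $\mathbf X$.

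\subsection*{The Threshold}
Put $m_0=\ln n/\delta^2$ and $\sigma^2(m)=1-\kappa^2\min(1,m/N)$. The equation $m=\sigma^2(m)m_0$ has the unique solution
\[
m_*=m_0\max\Big\{1-\kappa^2,\ \frac N{N+\kappa^2m_0}\Big\}.
\]
Since $\sigma^2$ is nonincreasing,
\begin{equation}\label{e:thr}
\begin{aligned}
m\le(1-\epsilon)m_*&\implies m/\sigma^2(m)\le(1-\epsilon)m_0,\\
m\ge(1+\epsilon)m_*&\implies m/\sigma^2(m)\ge(1+\epsilon)m_0.
\end{aligned}
\end{equation}

\subsection*{One Gaussian Hyperplane}
Let $x,y$ be unit vectors at angle $\omega\in(0,\pi)$. Their inner products with a standard Gaussian vector can be written
\[
u=R\cos(\varphi+\omega/2),\qquad v=R\cos(\varphi-\omega/2),
\]
where $(R,\varphi)$ are the polar coordinates of a planar standard Gaussian. Put $h=\sgn(uv)$ and $q=\frac12R^2\cos2\varphi$. Then $q$ is a quadratic form in $(u,v)$, and $h=-1$ when $\varphi$ is within $\omega/2$ of $\pm\pi/2$. Integration gives
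\begin{equation}\label{e:plane}
\E h=K(\cos\omega),\quad \E q=0,\quad \E q^2=1,\quad \E hq=\kappa\sin\omega.
\end{equation}

\subsection*{Gaussian Analysis}
Let $\gamma$ be the standard Gaussian measure on $\R^N$, let $Z\sim\gamma$, and let $\|\cdot\|_2$ be the norm of $L^2(\gamma)$. For a symmetric matrix $0\preceq S\preceq I$, put $T_Sg(x)=\E g(Sx+(I-S^2)^{1/2}Z)$. This operator is diagonal in a Hermite basis adapted to $S$, with eigenvalues in $[0,1]$. In particular $T_r=T_{rI}$ multiplies the component of degree $k$ by $r^k$.

We write $D$ for relative entropy, $I(X;Y)$ for mutual information, and $W_2$ for the quadratic Wasserstein distance. We use these standard facts \cite{BGL,BGH,BLM}.
\begin{enumerate}
\item[(G1)] If $g$ is $L$-Lipschitz, then $\PP(g(Z)>\E g(Z)+Lt)\le e^{-t^2/2}$.
\item[(G2)] If $d\mu=e^{-U}dx$ is a probability measure with $\nabla^2U\succeq cI$, $c>0$, then $\Var_\mu g\le c^{-1}\int|\nabla g|^2d\mu$.
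\item[(G3)] $W_2(\mu,\gamma)^2\le2D(\mu\|\gamma)\le\int|\nabla\ln\frac{d\mu}{d\gamma}|^2d\mu$.
\item[(G4)] If $g_1,g_2$ and their gradients lie in $L^2(\gamma)$, then $\Cov_\gamma(g_1,g_2)=\int\xi\cdot\nabla g_2\,d\gamma$, where $\xi=\int_0^1T_r\nabla g_1\,dr$.
\item[(G5)] $\int g\,d\mu\le D(\mu\|\nu)+\ln\int e^g\,d\nu$.
\end{enumerate}

\subsection*{Deviation Inequalities}
Let $Z_i$ be independent and centered, with $\sum\E Z_i^2\le v$ and $\sum\E|Z_i|^k\le\frac{k!}2vb^{k-2}$ for $k\ge3$. Bernstein's inequality \cite{BLM} states that
\[
\PP\Big(\sum Z_i\ge t\Big)\le\exp\Big(-\frac{t^2}{2(v+bt)}\Big).
\]
Let $P_m$ be the empirical measure of $m\ge2$ samples from $P$. The relative Vapnik-Chervonenkis inequality \cite[\S5.1]{BBL} states that with probability $1-p$, all sets $A$ in a class of VC dimension $d$ satisfy
\begin{equation}\label{e:VC}
|P_m(A)-P(A)|\le C\big(\sqrt{tP(A)}+t\big),\qquad t=\frac{d\ln m+\ln(2/p)}m.
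\end{equation}

\section{A Union Bound for Random Tight Frames}\label{s:frame}

The upper bound is the simpler half. Let $M=\max(m,N)$, let $\Theta$ be the upper left $m\times N$ block of a uniformly random $M\times M$ orthogonal matrix, and put $\mathbf O_mx=\sgn(\Theta x)$. Orthogonal rows and tight frames are known to improve on independent hyperplanes \cite{CRW,JFF,Ji}. What we need is the exponent of the tail, uniformly in the angle.

\begin{theorem}\label{t:upper}
Fix $0<\epsilon\le\frac12$. Let $\delta\le1/C_\epsilon$, $n\ge C_\epsilon$ and $m\ge(1+\epsilon)m_*$. On any set of $n$ points of $\mathbb S^{N-1}$, the map $\mathbf O_m$ is a $\delta$-RIP with probability at least $1-6n^{-\epsilon}$.
\end{theorem}

\begin{lemma}\label{l:pair}
Under these hypotheses, a fixed pair fails the $\delta$-RIP with probability at most $12\exp\big(-(1-\epsilon/4)\,2\delta^2m/\sigma^2(m)\big)$.
\end{lemma}

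\begin{proof}
Equal and antipodal points have no error, so let $x,y$ have angle $\omega\in(0,\pi)$. Write $K=K(\cos\omega)$. The law of $H_\omega=\mathbf O_mx\cdot\mathbf O_my$ depends only on $\omega$. It is stochastically decreasing in $\omega$, because each sign changes once along a geodesic from $x$ to $-x$.

Take independent copies $(u_i,v_i,h_i,q_i)$, $i\le M$, of the variables in \eqref{e:plane}, and put
\[
H=\sum_{i\le m}h_i,\qquad Q=\frac mM\,\kappa\sin\omega\sum_{i\le M}q_i.
\]
Let $\omega'$ be the angle between $u,v\in\R^M$. Both $\omega'$ and $Q$ are functions of the Gram matrix of $u,v$. Given this matrix, $H$ has the law of $H_{\omega'}$, by rotation invariance.

We have $\cot\omega'=(R_1\cot\omega+z)/R_2$, where $z$ is standard normal, $R_1^2,R_2^2$ are chi-squared with $M$ and $M-1$ degrees of freedom, and all three are independent. Each sign pattern of $(z,R_1-R_2)$ has probability tending to $\frac14$ as $M\to\infty$. So each of $\{\omega'\le\omega\}$ and $\{\omega'\ge\omega\}$ has probability at least $\frac15$. Since $\E Q^2\le m/2$, each still has probability at least $\frac16$ after intersection with $\{|Q|\le4\sqrt m\}$. Conditioning on these two events gives
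\[
\PP\big(\pm(H_\omega-mK)>2\delta m\big)\le6\,\PP\big(\pm(H-mK-Q)>2\delta m-4\sqrt m\big).
\]
The variable $H-mK-Q$ is a sum of $M$ independent centered terms. By \eqref{e:plane} and $|K|\ge\kappa|\cos\omega|$, its variance is
\[
m\Big(1-K^2-\frac mM\kappa^2\sin^2\omega\Big)\le m\sigma^2(m).
\]
The absolute $k$th moments of the terms sum to at most $mk!C^k$. Apply Bernstein's inequality with $v=m\sigma^2(m)$ and $b=C$, noting that $\delta$ is small and $\delta^2m\ge\frac12\ln n$ is large.
\end{proof}

\noindent\textbf{Solving for $m$.}
By \eqref{e:thr}, the bound in Lemma \ref{l:pair} is at most $12n^{-2-\epsilon}$. Summing over pairs proves Theorem \ref{t:upper}.

\section{A Rigidity Property of One-bit Maps}\label{s:rigid}

We next show that accuracy at one angle forces a map to be close to a hyperplane map. For an odd function $f:\R^N\to[-1,1]^m$, put
\[
\mathcal E(x,y)=f(x)\cdot f(y)-mK(\hat x\cdot\hat y).
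\]
Note that $|\mathcal E|\le2m$. Call the pair $(x,y)$ \emph{bad} if $|\mathcal E(x,y)|>2\delta m$.

\begin{theorem}\label{t:rigid}
There is an absolute constant $\rho_0\in(0,1)$ with the following property. Suppose that a pair of $\rho_0$-correlated standard Gaussian vectors is bad with probability at most $\delta$. Then there is an $m\times N$ matrix $\Theta$ with unit rows $\theta_i$ such that $s(x)=\sgn(\Theta x)$ satisfies
\[
\|T_r(f-s)\|_2^2\le C_r\,\delta m\qquad(0<r<1).
\]
\end{theorem}

This is a stability statement for Borell's theorem that half-spaces maximize noise stability \cite{Bo}. General results of this kind are due to Mossel and Neeman \cite{MN} and Eldan \cite{El}. To reach $N\approx\ln n/\delta$ we need a bound linear in $\delta$, with no logarithmic loss. We obtain it by taking $\rho_0$ small and measuring the error after smoothing.

\begin{lemma}\label{l:smooth}
Let $|h|\le2$ on $\R^N$, let $u=\theta\cdot x$ for a unit vector $\theta$, and put $\Delta=\int|h|\min(|u|,4)\,d\gamma$. Then $\|T_rh\|_2^2\le C_r\Delta$.
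\end{lemma}

\begin{proof}
Smoothing in the directions orthogonal to $\theta$ is a contraction, so by Fubini's theorem we may take $N=1$. Write $h=h_1+h_2$, where $h_1$ is the restriction of $h$ to $[-1,1]$. Then $\|h_2\|_2^2\le2\Delta$. For every $t>0$ we have $\int|h_1|d\gamma\le2t+\Delta/t$, so $\int|h_1|d\gamma\le3\sqrt\Delta$. The kernel of $T_{r^2}$ is bounded on $[-1,1]^2$. Hence $\|T_rh_1\|_2^2=\langle h_1,T_{r^2}h_1\rangle\le C_r\Delta$.
\end{proof}

\begin{lemma}\label{l:deficit}
Let $g:\R^N\to[-1,1]$ be odd, and let $\theta$ be the direction of $\int xg\,d\gamma$, chosen arbitrarily if this vector is zero. Define $\Delta$ as above for $h=\sgn(u)-g$. If $\rho$ is a sufficiently small absolute constant, then
\[
K(\rho)-\langle g,T_\rho g\rangle\ge\rho\Delta/4.
\]
\end{lemma}

\begin{proof}
The left side equals $2\langle h,T_\rho\sgn(u)\rangle-\langle h,T_\rho h\rangle$. Both $h$ and $T_\rho\sgn(u)$ have the sign of $u$. For small $\rho$,
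\[
|T_\rho\sgn(u)|\ge\PP(|Z_1|\le\rho|u|)\ge\tfrac34\rho\min(|u|,4).
\]
So the first term is at least $\frac32\rho\Delta$.

By the choice of $\theta$, the linear part of $h$ is $\Delta_1u$, where $\Delta_1=\int|hu|\,d\gamma\le\sqrt\kappa<0.8$. Write $\Delta_1=\Delta+\Delta_2$. By Cauchy-Schwarz,
\[
\Delta_2^2\le\int_{|u|>4}|h|\,d\gamma\cdot2\int(|u|-4)_+^2\,d\gamma\le10^{-4}\Delta.
\]
Hence $\Delta_1^2=\Delta(\Delta_1+\Delta_2)+\Delta_2^2\le\Delta$. Since $h$ is odd, Lemma \ref{l:smooth} gives
\[
\langle h,T_\rho h\rangle\le\rho\Delta_1^2+(4\rho)^3\|T_{1/2}h\|_2^2\le(\rho+C\rho^3)\Delta.
\]
This is at most $\frac54\rho\Delta$ for small $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rigid}]
Take $\rho_0$ from Lemma \ref{l:deficit}, and let $(X,Y)$ be the correlated pair. The number $K(\hat X\cdot\hat Y)$ is the average of $\sgn(\theta\cdot X)\sgn(\theta\cdot Y)$ over unit vectors $\theta$, so its mean is $K(\rho_0)$. Therefore
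\[
\sum_{i\le m}\big(K(\rho_0)-\langle f_i,T_{\rho_0}f_i\rangle\big)=-\E\,\mathcal E(X,Y)\le4\delta m.
\]
Apply the two lemmas to each coordinate and add.
\end{proof}

\section{A Phase Transition for All Oblivious Maps}\label{s:lower}

The main result is that nothing does better than Theorem \ref{t:upper}, provided $N$ is large compared with $\ln n/\delta$.

\begin{theorem}\label{t:lower}
Fix $0<\epsilon\le\frac12$. There is $A=A(\epsilon)$ such that the following holds whenever
\[
\delta\le\frac1A,\qquad n\ge\delta^{-A},\qquad N\ge\frac{A\ln n}\delta,\qquad m\le(1-\epsilon)m_*.
\]
For every oblivious map $\mathbb S^{N-1}\to\mathbb H_m$, there is a set of $n$ points on which it is a $\delta$-RIP with probability at most $n^{-\epsilon/40}$.
\end{theorem}

Put $a=\epsilon/20$. We choose $\eta$ small in terms of $a$, then $\zeta$ small in terms of $a$ and $\eta$, and finally $A$ large. Repeating all coordinates equally often does not change normalized distances. So we may assume $m\ge(1-\epsilon)m_*/2$. With $L=\zeta/\delta\ge1$, we then have
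\begin{equation}\label{e:sizes}
\frac{m_0}7\le m\le m_0,\qquad\frac mN\le\zeta L,\qquad\frac{\ln n}N\le\zeta^2\delta.
\end{equation}

Let $k=\lfloor n/8\rfloor$. Draw standard Gaussian vectors $x_1,\dots,x_k,y_1,\dots,y_k$ and $k$ further pairs with correlation $\rho_0$, all independently. Let $\mathbf X$ consist of the points $\pm\hat z$, where $z$ runs over these $4k$ vectors, with arbitrary points added to reach size $n$. By Fubini's theorem, it suffices to show that each \emph{fixed} measurable map $F$ is a $\delta$-RIP on $\mathbf X$ with probability at most $n^{-a/2}$.

Put $f(x)=\frac12(F(\hat x)-F(-\hat x))$. Since $K$ is odd, $\mathcal E(x,y)$ is a signed average of the errors of $F$ on the four pairs $(\pm\hat x,\pm\hat y)$. So one bad pair among the sampled vectors makes $F$ fail. If a correlated pair is bad with probability more than $\delta$, then $F$ succeeds with probability at most $(1-\delta)^k\le1/n$. We may therefore assume the conclusion of Theorem \ref{t:rigid}.

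What remains is a birthday problem for the pairs $(x_i,y_j)$. Call a pair of random vectors \emph{flat} if its law dominates a measure of mass at least $1-a\delta/4$ whose density, relative to the product of the two marginals, is at most $n^{2-a}$. Flatness is preserved when independent Markov kernels are applied to the two vectors.

\begin{lemma}\label{l:birthday}
Suppose there is a flat pair $(X,Y)$, with standard Gaussian marginals, such that $\E\,\mathcal E(X,Y)\ge(2+a)\delta m$. Then some $(x_i,y_j)$ is bad with probability at least $1-n^{-a/2}$.
\end{lemma}

\begin{proof}
Since $|\mathcal E|\le2m$, the pair $(X,Y)$ is bad with probability at least $a\delta/2$. Let $w$ be the density given by flatness, restricted to bad pairs. It has mass at least $a\delta/4$, and its integral in either variable is at most $1$. So $\Sigma=\sum_{i,j}w(x_i,y_j)$ satisfies
\[
\E\Sigma\ge k^2a\delta/4,\qquad\Var\Sigma\le k^2n^{2-a}+2k^3.
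\]
Chebyshev's inequality gives $\PP(\Sigma=0)\le Cn^{-a}/(a\delta)^2\le n^{-a/2}$.
\end{proof}

To construct such a pair we need two general estimates.

\begin{lemma}\label{l:info}
Let $X$ be standard Gaussian in $\R^N$, and let $Y$ be a random vector.
\begin{enumerate}
\item[(i)] If $g$ is vector valued and $B$-Lipschitz with $\E g(X)=0$, then $\E|\E[g(X)\mid Y]|^2\le2B^2I(X;Y)$.
\item[(ii)] If $Y$ is also standard Gaussian in $\R^N$, then
\[
\E\big|K(\hat X\cdot\hat Y)-\kappa X\cdot Y/N\big|\le C(I(X;Y)+1)/N.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply the first inequality of (G3) to the law of $X$ given $Y$.

For (ii), put $\rho=\hat X\cdot\hat Y$. Under the product law, the even moments of $\sqrt N\rho$ are at most those of a standard normal variable, so $e^{N\rho^2/4}$ has mean at most $\sqrt2$. By (G5), $\E\rho^2\le4(I(X;Y)+1)/N$. Now $|K(\rho)-\kappa\rho|\le\rho^2$, and
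\[
|\rho-X\cdot Y/N|\le\rho^2+(1-|X||Y|/N)^2.
\]
The last term has mean at most $4/N$, because $|X||Y|$ lies between $|X|^2$ and $|Y|^2$.
\end{proof}

The next proof applies the covariance identity to an exponential, as in \cite{BGH,NV}.

\begin{lemma}\label{l:tilt}
Let $g$ be smooth, with $\int g\,d\gamma=0$ and $\|\nabla^2g\|\le B$ in operator norm. Put $v=\|g\|_2^2$ and $w=\|\nabla g\|_2^2$. For $0\le\lambda\le1/(4B)$, let $\Lambda(\lambda)=\ln\int e^{\lambda g}d\gamma$ and $d\mu=e^{\lambda g-\Lambda(\lambda)}d\gamma$. Then
\begin{gather*}
W_2(\mu,\gamma)^2\le2D(\mu\|\gamma)\le4\lambda^2w,\\
\Big|\int g\,d\mu-\lambda v\Big|\le6\lambda^2Bw,\qquad\big|\Lambda(\lambda)-\tfrac12\lambda^2v\big|\le2\lambda^3Bw.
\end{gather*}
\end{lemma}

\begin{proof}
Let $b=\|\nabla g\|_{L^2(\mu)}$. By (G3), $W_2(\mu,\gamma)\le\lambda b$. Since $\nabla g$ is $B$-Lipschitz, $b\le\sqrt w+B\lambda b$. So $b\le2\sqrt w$, and (G3) gives the first line.

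The field $\xi=\int_0^1T_r\nabla g\,dr$ is $B$-Lipschitz, and $\|\xi\|_2\le\sqrt w$. Applying (G4) with $g_2=g$ and with $g_2=e^{\lambda g}$ gives
\[
v=\int\xi\cdot\nabla g\,d\gamma,\qquad\int g\,d\mu=\lambda\int\xi\cdot\nabla g\,d\mu.
\]
Under an optimal coupling, the two integrals of $\xi\cdot\nabla g$ differ by at most $BW_2(\mu,\gamma)(b+\sqrt w)\le6\lambda Bw$. This bounds $\int g\,d\mu=\Lambda'(\lambda)$. Integrating in $\lambda$ bounds $\Lambda$.
\end{proof}

Let $P$ be the spectral projection of $\Theta^T\Theta$ onto the eigenvalues larger than $L$. Let $d$ be its rank and put $\tau=\|\Theta P\|_F^2$, so that $Ld\le\tau\le m$. We first treat normals that cluster near a small subspace.

\begin{lemma}\label{l:cluster}
If $\tau\ge\eta m$, then the pair required in Lemma \ref{l:birthday} exists.
\end{lemma}

\begin{proof}
Put $t=20\delta/\eta$, and let $X,Y$ be jointly Gaussian with standard marginals and $\E XY^T=tP$. The density $w$ of their law with respect to $\gamma\otimes\gamma$ satisfies
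\[
\E w(X,Y)=(1-t^2)^{-d}\le e^{2t^2m/L}\le n.
\]
So $I(X;Y)\le\ln n$ and $\PP(w(X,Y)>n^{3/2})\le n^{-1/2}$. In particular the pair is flat.

The linear part of $s$ has matrix $\sqrt\kappa\,\Theta$. By Theorem \ref{t:rigid}, the matrix of the linear part of $f$ is within $C\sqrt{\delta m}$ of this in Frobenius norm. Discarding the other Hermite components, which contribute nonnegative terms, we get
\[
\E f(X)\cdot f(Y)\ge t\big(\sqrt{\kappa\tau}-C\sqrt{\delta m}\big)^2\ge t\tau/2.
\]
By Lemma \ref{l:info}(ii) and \eqref{e:sizes},
\[
m\E K(\hat X\cdot\hat Y)\le\frac mNtd+C\zeta^2\delta m\le\zeta t\tau+C\zeta^2\delta m.
\]
As $t\tau\ge20\delta m$, the difference is at least $3\delta m$.
\end{proof}

From now on $\tau<\eta m$. Put $r=\sqrt{1-\eta}$ and $S=r(I-P)$, and define
\[
\phi=T_Ss,\qquad\chi=T_S(f-s),\qquad\Phi(x,y)=\phi(x)\cdot\phi(y)-\kappa\frac mN\,Sx\cdot Sy.
\]
Both $\phi$ and $\chi$ are odd. Since $T_S=T_{I-P}T_r$, Theorem \ref{t:rigid} gives
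\begin{equation}\label{e:chi}
\|\chi\|_2^2\le C_\eta\delta m.
\end{equation}
Let $b_i=S\theta_i$. Then $\phi_i(x)=\E\sgn(b_i\cdot x+\sqrt{1-|b_i|^2}\,Z_1)$ is a function of $b_i\cdot x$ whose first two derivatives are bounded by $C_\eta$. Also $\sum b_ib_i^T\preceq LI$. It follows that $\phi$ is $C_\eta\sqrt L$-Lipschitz and that
\begin{equation}\label{e:hess}
\|\nabla_y^2\Phi\|,\ \|\nabla_x\nabla_y\Phi\|\le B:=C_\eta L.
\end{equation}
Put $v(x)=\|\Phi(x,\cdot)\|_2^2$ and $w(x)=\|\nabla_y\Phi(x,\cdot)\|_2^2$, and let $V$ and $W$ be their Gaussian means. The next lemma is where $\sigma^2(m)$ appears.

\begin{lemma}\label{l:var}
We have $V\ge(1-a)\sigma^2(m)m\ge m/2$ and $W\le C_\eta V$.
\end{lemma}

\begin{proof}
Put $g_{ij}=b_i\cdot b_j$. The Hermite expansion of the sign function gives
\[
\int\phi_i\phi_j\,d\gamma=K(g_{ij}),\qquad\int\nabla\phi_i\cdot\nabla\phi_j\,d\gamma=g_{ij}K'(g_{ij}).
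\]
The bilinear component of $\phi(x)\cdot\phi(y)$ has matrix $\kappa\sum b_ib_i^T$. It is the only component affected by the subtraction in $\Phi$. With $H(t)=K(t)^2-\kappa^2t^2$ and $Q=\sum b_ib_i^T-\frac mNS^2$, we obtain
\[
V=\sum_{i,j}H(g_{ij})+\kappa^2\|Q\|_F^2,\qquad W=\sum_{i,j}\tfrac12g_{ij}H'(g_{ij})+\kappa^2\|Q\|_F^2.
\]
The function $H$ is an even power series with nonnegative coefficients, beginning with $\kappa^2t^4/3$. So $tH'(t)\le C_\eta H(t)$ for $|t|\le1-\eta$, which proves the bound on $W$.

The average of the $g_{ii}$ is $r^2(1-\tau/m)\ge1-2\eta$. Keeping the diagonal terms and using convexity gives $\sum H(g_{ij})\ge mH(1-2\eta)$. If $m\le N$, then $d\le\eta m$ gives
\[
\|Q\|_F^2=\sum_{i,j}g_{ij}^2-\frac{2mr^2}N\sum_ig_{ii}+\frac{m^2r^4}{N^2}(N-d)\ge m\Big(1-\frac mN-7\eta\Big).
\]
Finally, $H(1)+\kappa^2(1-m/N)_+=\sigma^2(m)\ge1-\kappa^2$. The bound on $V$ follows when $\eta$ is small.
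\end{proof}

Set $\lambda=2(1+a)\delta m/V$. Then
\begin{equation}\label{e:lambda}
\lambda\le5\delta,\qquad\lambda B\le C_\eta\zeta,\qquad\lambda^2W\le C_\eta\delta^2m.
\end{equation}
We build the pair in three steps.

First draw $X\sim\gamma$. Given $X=x$, draw $Y$ from the probability measure $d\mu_x=e^{\lambda\Phi(x,\cdot)-\Lambda_x(\lambda)}d\gamma$. Let $\nu$ be the law of $Y$. Lemma \ref{l:tilt} gives
\begin{equation}\label{e:I}
I(X;Y)+D(\nu\|\gamma)=\E D(\mu_X\|\gamma)\le C_\eta\delta^2m.
\end{equation}

The second step repairs the marginal, because we control $f$ only under $\gamma$. Generate $Y_1\sim\gamma$ from $Y$ by an optimal coupling of $\nu$ and $\gamma$, conditionally independently of $X$. By (G3),
\begin{equation}\label{e:move}
\E|Y_1-Y|^2\le C_\eta\delta^2m.
\end{equation}

Third, using fresh independent standard Gaussians, put
\[
X'=SX+(I-S^2)^{1/2}Z,\qquad Y'=SY_1+(I-S^2)^{1/2}Z'.
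\]
Both vectors are standard Gaussian, and $I(X';Y')\le I(X;Y_1)\le I(X;Y)$.

\begin{lemma}\label{l:mean}
We have $\E\,\mathcal E(X',Y')\ge(2+a)\delta m$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:info}(ii), \eqref{e:sizes} and \eqref{e:I}, the left side is within $C_\eta\zeta^2\delta m$ of
\begin{equation}\label{e:four}
\E\Phi(X,Y_1)+\E\,\chi(X)\cdot\phi(Y_1)+\E\,\phi(X)\cdot\chi(Y_1)+\E\,\chi(X)\cdot\chi(Y_1).
\end{equation}

\emph{The first term.} Lemma \ref{l:tilt} gives
\[
\E\Phi(X,Y)\ge\lambda V-6\lambda^2BW\ge(2+2a-C_\eta\zeta)\delta m.
\]
By conditional independence, Lemma \ref{l:info}(i), \eqref{e:I} and \eqref{e:move},
\[
\big|\E\,\phi(X)\cdot(\phi(Y_1)-\phi(Y))\big|=\big|\E\,\E[\phi(X)\mid Y]\cdot(\phi(Y_1)-\phi(Y))\big|\le C_\eta L\delta^2m.
\]
The same bound holds with $\phi$ replaced by the $\sqrt L$-Lipschitz map $\sqrt{m/N}\,S$. So replacing $Y$ by $Y_1$ costs at most $C_\eta\zeta\delta m$.

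\emph{The middle terms.} Condition on the argument of $\chi$. By \eqref{e:chi} and Lemma \ref{l:info}(i), each term has absolute value at most
\[
C_\eta\sqrt{\delta m}\,\sqrt{L\delta^2m}=C_\eta\sqrt\zeta\,\delta m.
\]

\emph{The last term.} For a bounded function $g$, put $G(x)=\int g\,d\mu_x$. Its derivative along a unit vector $z$ is $\lambda\Cov_{\mu_x}(g,z\cdot\nabla_x\Phi)$. By \eqref{e:hess}, the function $z\cdot\nabla_x\Phi$ is $B$-Lipschitz in $y$, and $\mu_x$ satisfies (G2) with $c=\frac12$. So $|\nabla G(x)|^2\le2\lambda^2B^2\int g^2d\mu_x$. Applying (G2) to $\gamma$ gives
\[
\Var G(X)\le2\lambda^2B^2\,\E g(Y)^2.
\]
Take $g(Y)=\E[\chi_i(Y_1)\mid Y]$. Since $\E\chi_i(X)=0$, we get $|\E\chi_i(X)\chi_i(Y_1)|\le\sqrt2\lambda B\|\chi_i\|_2^2$. The sum over $i$ is at most $C_\eta\zeta\delta m$.

Thus \eqref{e:four} is at least $(2+2a-C_\eta\sqrt\zeta)\delta m$, which suffices for small $\zeta$.
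\end{proof}

\noindent\textbf{Solving for $m$.}
It remains to show that $m\le(1-\epsilon)m_*$ makes $(X,Y)$ flat. By \eqref{e:hess} and (G2), the functions $\sqrt v$ and $\sqrt w$ are $B$-Lipschitz. Also $B^2\ln n\le C_\eta\zeta^2V$. By (G1), all $x$ outside a set of measure $2/n$ satisfy
\[
v(x)\le(1+C_\eta\zeta)V,\qquad w(x)\le C_\eta V.
\]
Fix such an $x$, and let $\ell_x=d\mu_x/d\gamma$. For small $\zeta$, Lemma \ref{l:tilt} and \eqref{e:lambda} give
\[
\ln\int\ell_x^a\,d\mu_x=\Lambda_x((1+a)\lambda)-(1+a)\Lambda_x(\lambda)\le a(1+2a)\frac{\lambda^2V}2.
\]
By Lemma \ref{l:var} and \eqref{e:thr},
\[
(1+2a)\frac{\lambda^2V}2\le\frac{(1+2a)(1+a)^2}{1-a}\cdot\frac{2\delta^2m}{\sigma^2(m)}\le2e^{6a}(1-20a)\ln n\le(2-4a)\ln n.
\]
Markov's inequality gives $\mu_x(\ell_x>n^{2-2a})\le n^{-2a^2}$. Moreover $\nu(d\nu/d\gamma<n^{-a})\le n^{-a}$. So the density of $(X,Y)$ relative to $\gamma\otimes\nu$ is at most $n^{2-a}$, outside an event of probability at most $4n^{-2a^2}\le a\delta/4$.

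Hence $(X,Y)$ is flat, and so is $(X',Y')$. Lemmas \ref{l:birthday} and \ref{l:mean} complete the proof of Theorem \ref{t:lower}.

\section{A Phase Transition in the Dimension}\label{s:low}

The hypothesis on $N$ in Theorem \ref{t:lower} is sharp up to a constant factor. Below that scale, the number of bits drops by a factor of almost four, or more.

\begin{theorem}\label{t:low}
There is an absolute constant $\zeta>0$ such that the following holds whenever
\[
\delta\le\zeta,\qquad n\ge\frac1\delta,\qquad N\le\frac{\zeta\ln n}\delta,\qquad m\ge0.15\,\frac{\ln n}{\delta^2}.
\]
There is an oblivious map $\mathbb S^{N-1}\to\mathbb H_m$ that is a $\delta$-RIP on each set of $n$ points with probability at least $1-2n^{-1/500}$.
\end{theorem}

We may assume $N\ge4$. Let $G$ be an $m\times N$ standard Gaussian matrix, and let $\psi(t)=\kappa^{-1/2}\sgn(t)-t/2$ act coordinatewise. The map is
\[
\mathbf C_mx=\sgn(Gx^*),\qquad x^*=x-\frac1m(I-xx^T)G^T\psi(Gx).
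\]
Each point is moved to compensate for the error in its own code. The idea of choosing a code whose back-projection is better aligned with $x$ is from \cite{BFJ,JFF}. Our analysis uses Gaussian conditioning, as in \cite{Bol}.

We show that a fixed pair fails with probability at most $3n^{-2.002}$. Increasing $n$, which need not be an integer for this purpose, we may assume $m=0.15\ln n/\delta^2$. Put $\beta=\zeta\delta$ and $\tau=\zeta^{1/3}\delta$. Then
\[
\delta^2\le\beta,\qquad N+\ln n\le C\beta m,\qquad\ln m\le C\ln n.
\]
Constants in this section do not depend on $\zeta$. The word \emph{typically} means with probability at least $1-Cn^{-3}$.

Since $\mathbf C_m(-y)=-\mathbf C_my$ almost surely, it suffices to consider $x,y$ at an angle $0<\omega\le\pi/2$. In their plane, let $x^\perp$ be the unit vector orthogonal to $x$ on the side of $y$, and define $y^\perp$ symmetrically. Put $u=Gx$, $v=Gy$, $u'=Gx^\perp$, $v'=Gy^\perp$, and $K=K(\cos\omega)$.

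\begin{lemma}\label{l:linear}
Typically $\mathbf C_mx\cdot\mathbf C_my-mK=\sum_{i\le m}J_i+O(\tau m)$, where
\[
J_i=\sgn(u_iv_i)-K-\kappa\big(\psi(u_i)u_i'+\psi(v_i)v_i'\big).
\]
\end{lemma}

\begin{proof}
Let $G_0$ be the restriction of $G$ to the orthogonal complement of $x$ and $y$. It is independent of $u,v$. Put
\begin{gather*}
a=\psi(u),\quad\alpha=a\cdot u'/m,\quad p=G_0^Ta/m,\\
b=\psi(v),\quad\alpha'=b\cdot v'/m,\quad p'=G_0^Tb/m.
\end{gather*}
Then $x^*=x-\alpha x^\perp-p$ and $y^*=y-\alpha'y^\perp-p'$.

We have $|x-y|,|x^\perp+y^\perp|\le\omega$. So, in the polar coordinates of \S\ref{s:back}, both $(a_i-b_i)^2$ and $|a_iu_i'+b_iv_i'|$ are at most $C(1+R_i^2)(\omega+\mathbf 1_{u_iv_i<0})$. Their $k$th moments are therefore at most $\omega k!C^k$. Since $a_iu_i'$ and $b_iv_i'$ are centered, Bernstein's inequality shows that typically
\begin{equation}\label{e:typ}
\begin{gathered}
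|a|^2,|b|^2\le Cm,\qquad|a-b|^2\le Cm(\omega+\delta^2),\\
|\alpha|,|\alpha'|\le C\delta,\qquad|\alpha+\alpha'|\le C\delta(\sqrt\omega+\delta).
\end{gathered}
\end{equation}

\emph{Reduction to four dimensions.} Given $u,v$, let $\Pi$ be the orthogonal projection of $\R^m$ onto a plane containing $a,b$. Let $G_1$ be an independent copy of $G_0$. The matrix $\widetilde G=(I-\Pi)G_0+\Pi G_1$ is standard Gaussian and independent of $(u,v,p,p')$. By (G1), typically $\|\Pi G_0\|,\|\Pi G_1\|\le C\sqrt{\beta m}$. Hence
\begin{equation}\label{e:p}
|p|^2,|p'|^2\le C\beta,\qquad|p-p'|^2\le C\beta(\omega+\delta^2).
\end{equation}
Let $a^\perp$ be a unit vector in the range of $\Pi$ orthogonal to $a$, and write
\[
(G_0-\widetilde G)p=\Pi(G_0-G_1)p=t_1a+t_2a^\perp.
\]
The norm bounds and $p=(\Pi G_0)^Ta/m$ give $|t_1|\le C\beta$. Given $u,v$, the Gaussian vector $(G_0-G_1)^Ta^\perp$ is independent of $p$. So typically $t_2^2\le C\beta\ln n$.

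Choose a plane containing $p,p'$ and orthogonal to $x,y$. Let $\Gamma$ be the linear map that agrees with $\widetilde G$ on this plane and with $G$ on the plane of $x,y$. In orthonormal coordinates adapted to the two planes, $\Gamma$ is an $m\times4$ standard Gaussian matrix. With $\tilde x=x^*+t_1x/2$, the definition of $\psi$ gives
\begin{equation}\label{e:four-dim}
Gx^*=\Gamma\tilde x-t_1\kappa^{-1/2}\sgn(u)-t_2a^\perp.
\end{equation}
Define $\tilde y$ in the same way, with the same $\Gamma$.

Apply \eqref{e:VC} to the rows of $\Gamma$. Typically, for every Boolean combination of four affine half-spaces in $\R^4$, the empirical measure differs from the Gaussian measure $t$ by at most $C\delta(\sqrt t+\delta)$.

If the $i$th entries of $Gx^*$ and $\Gamma\tilde x$ differ in sign, then \eqref{e:four-dim} forces $|(\Gamma\tilde x)_i|\le2\tau$ or $|t_2a_i^\perp|\ge\tau$. The number of such $i$ is at most $C\tau m+t_2^2/\tau^2\le C\tau m$. The same holds for $y$.

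Next, $|\tilde x-x|$ and $|\tilde y-y|$ are at most $C\sqrt\beta$. So the wedges of normals separating $x,y$ and separating $\tilde x,\tilde y$ differ by a set of measure at most $C\sqrt\beta$. Apply the empirical bound to the two set differences, and note that $\delta\beta^{1/4}\le\tau$. If $\tilde\omega$ is the angle between $\tilde x$ and $\tilde y$, we obtain
\begin{equation}\label{e:shift}
\mathbf C_mx\cdot\mathbf C_my=\sum_i\sgn(u_iv_i)-\kappa m(\tilde\omega-\omega)+O(\tau m).
\end{equation}

\emph{The new angle.} The components of $\tilde x,\tilde y$ in the plane of $x,y$ have lengths $1+O(\beta)$ and signed angle
\[
\omega_1=\omega+\alpha+\alpha'+O(\delta^2).
\]
By \eqref{e:typ}, $-C\delta^2\le\omega_1\le\pi/2+C\delta$. Rescale $\tilde x,\tilde y$ so that these components are unit vectors. By \eqref{e:p}, the remaining components $z,z'$ satisfy $|z|^2,|z'|^2\le C\beta$ and $|z-z'|^2\le C\beta(|\omega_1|+\delta)$. Computing $|\tilde x-\tilde y|^2$ in two ways gives
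\[
(|\tilde x|-|\tilde y|)^2+4|\tilde x||\tilde y|\sin^2\frac{\tilde\omega}2=4\sin^2\frac{\omega_1}2+|z-z'|^2.
\]
Since $\big||\tilde x|-|\tilde y|\big|\le|z-z'|$, it follows that
\[
\Big|\sin^2\frac{\tilde\omega}2-\sin^2\frac{\omega_1}2\Big|\le C\beta(|\omega_1|+\delta).
\]
Treating $|\omega_1|\ge\sqrt{\beta\delta}$ and $|\omega_1|<\sqrt{\beta\delta}$ separately gives $\tilde\omega=|\omega_1|+O(\sqrt{\beta\delta})$. Thus $\tilde\omega-\omega=\alpha+\alpha'+O(\tau)$. Substituting in \eqref{e:shift} proves the lemma.
\end{proof}

\begin{lemma}\label{l:J}
For every $0<\omega\le\pi/2$,
\[
\E J_i^2\le(1-\kappa)^2+\frac{(\pi-3)^2}{\pi-2}<0.1497.
\]
\end{lemma}

\begin{proof}
Drop the index and use the notation of \eqref{e:plane}. We have $u'=R\sin(\varphi+\omega/2)$ and $v'=-R\sin(\varphi-\omega/2)$, so
\[
uu'+vv'=2q\sin\omega,\qquad u'v'=q-\tfrac12R^2\cos\omega.
\]
With $Y=\sgn(u)u'+\sgn(v)v'$, this gives $J=h-K-\sqrt\kappa\,Y+\kappa q\sin\omega$. The component of $Y$ of degree two is $\sqrt\kappa(uu'+vv')$. Also $hY=\sgn(v)u'+\sgn(u)v'$. Hence
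\[
\E qY=\E hY=2\sqrt\kappa\sin\omega,\qquad\E Y^2=2+2\kappa\sin\omega-2K\cos\omega.
\]
Put $t=\pi/2-\omega$, so that $K=\kappa t$. Expanding the square,
\[
\E J^2=U(t):=1+2\kappa-4\kappa\cos t-\kappa^2\big(t^2-2\cos t+2t\sin t+\cos^2t\big).
\]
Then $U(0)=(1-\kappa)^2$ and
\[
U'(t)=2\kappa^2\sin t\,\big[\pi-3-(1-\cos t)+(2-t\cot(t/2))\big].
\]
On $(0,\pi/2]$, the ratio $(1-\cos t)/t^2$ decreases and $(2-t\cot(t/2))/t^2$ increases. Comparing with $t=\pi/2$ bounds the bracket by $\pi-3-\kappa^2(\pi/2-1)t^2$. Therefore
\[
U(t)-U(0)\le2\kappa^2\int_0^\infty s\big(\pi-3-\kappa^2(\pi/2-1)s^2\big)_+\,ds=\frac{(\pi-3)^2}{\pi-2}.\qedhere
\]
\end{proof}

\noindent\textbf{Solving for $m$.}
The $J_i$ are independent and centered, with $\E|J_i|^k\le k!C^k$. By Lemmas \ref{l:linear} and \ref{l:J} and Bernstein's inequality, a fixed pair fails with probability at most
\[
2\exp\Big(-(1-C\zeta^{1/3})\frac{2\delta^2m}{0.1497}\Big)+Cn^{-3}.
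\]
Since $\delta^2m=0.15\ln n$, this is at most $3n^{-2.002}$ when $\zeta$ is small. Summing over pairs proves Theorem \ref{t:low}.

\end{document}
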